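# A dimension-free Tchakaloff theorem for Hilbert-valued integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tchakaloff's theorem gives a positive $N$-node quadrature rule that is exact on any $N$-dimensional space of integrable scalar functions. For functions with values in a Hilbert space, a finite exact rule with scalar weights need not exist, even for a single function. We show that the theorem is restored, up to a universal factor in the number of nodes, if the weights are positive definite operators that sum to the identity. Let $V$ be a space of integrable functions from a probability space to a separable Hilbert space. Assume that $V$ contains the constants and that its component in each fixed direction has dimension at most $N$. For every $M>CN$ we construct a random exact rule with at most $M$ nodes, whose weights are multiples of the identity up to a relative Hilbert–Schmidt error $O(\sqrt{N/M})$. Its condition number is $1+O(N/M)$, and its mean square error is $O(1/M)$ times the squared $L^2$ distance of the integrand from $V$. We also show that $O(N\log 2N)$ independent nodes from a suitable density carry a positive exact rule with prescribed constant probability. No constant depends on the Hilbert space. The order $\sqrt{N/M}$ is optimal in the worst case, and the classical count of $N$ nodes is false already for planar values.

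## 1. Introduction

Many integrals in computational mathematics take values in a function space. A typical example is the mean of the solution of a parametric differential equation. Given a probability measure $\mu$ on a set $D$, a Hilbert space $H$, and a space $V$ of integrable maps $D\to H$, we seek nodes $x_m$ and weights $W_m$ such that

$$
Q(v):=\sum_{m=1}^M W_m\,v(x_m)=\int_D v\,d\mu,\qquad v\in V. \tag{1.1}
$$

The case $H=\mathbb R$ is well understood. The theorems of Tchakaloff [20] and Richter [17] give positive weights on at most $\dim V$ nodes; see [18] for the history. Migliorati and Nobile [15] constructed positive rules by randomized least squares. Bělík, Narayan and Turnage [1] weakened the hypotheses of that construction. They proved that the weights concentrate around reference values, deduced stability, and pruned the resulting rules to interpolatory size. Neumayer, Schäfer and Ullrich [16] then obtained positive rules on $O(N\log N)$ random nodes for every $N$-dimensional space.

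The first problem proposed in the conclusion of [1] is to extend the theory to Hilbert-valued integrands. Scalar weights cannot do this. Take $D=[0,1]$ with Lebesgue measure, $H=L^2(0,1)$, and

$$
\varphi(x)=\mathbf 1_{[0,x]}. \tag{1.2}
$$

The integral of $\varphi$ is the function $t\mapsto 1-t$, whereas every finite linear combination of values of $\varphi$ is a step function. When $\dim H=h$ is finite, the scalar theorem can be applied to all coordinates at once. It gives $hr+1$ nodes for $r$ functions and the constants, a count that grows with the resolution of the output space.

We therefore let each $W_m$ be an operator on $H$, and ask that the weights be positive semidefinite and sum to the identity. It is not evident that finitely many nodes suffice. The system (1.1) consists of infinitely many scalar equations, so Carathéodory's theorem does not apply. Each direction in $H$ has its own Tchakaloff rule, but the nodes vary with the direction. Moreover, positive operator weights are not automatically well conditioned. We show that exactness, positivity and good conditioning can all be achieved with a number of nodes of the same order as in the scalar case.

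### 1.1. Summary of contributions

Throughout, $H$ is separable, $V$ contains the constants, and $N$ is the largest dimension of a scalar component $\langle y,V\rangle$, assumed finite. If $V$ is spanned by the constants and $r$ further integrable functions, then $N\le r+1$.

- *A Hilbert-valued Tchakaloff theorem.* There are exact rules with $O(N)$ nodes and positive definite weights close to multiples of the identity. They are well conditioned, and their mean square error is controlled by best approximation from $V$. See Theorem 2.4. A consequence for vector-valued kernel quadrature is given in Corollary 2.5.
- *Random nodes.* For a fixed weight tolerance and failure probability, $O(N\log 2N)$ independent samples from an averaged Lewis density carry such weights. See Theorem 2.6.
- *Lower bounds.* The relation between the number of nodes and the weight tolerance is optimal up to a constant. Positivity alone can require $5N/4$ nodes. See Theorem 2.7.

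The method is to test the integrands against a Gaussian direction $g$. For each $g$ this produces a scalar problem of dimension at most $2N$, and scalar weights $w_m(g)$ produce the self-adjoint operators $\mathbb E[w_m(g)\,g\otimes g]$. We do not try to find nodes that are good for every $g$. It is enough that each *node* behaves well for most $g$, because the test functions are quadratic in $g$ and cannot concentrate on the exceptional directions.

Section 2 states the results. Section 3 introduces the Gaussian formulation, Section 4 treats random nodes, and Section 5 prunes the resulting rules. Section 6 proves the lower bounds, and Section 7 concludes. Two technical proofs are in Appendix A.

## 2. Setup and main results

### 2.1. Notation

Let $(D,\mu)$ be a probability space and $H\ne\{0\}$ a real separable Hilbert space with norm $|\cdot|$. Functions are measurable and defined pointwise, and we write $\mu(u)=\int_D u\,d\mu$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. The letter $C$ denotes a universal constant that may change between occurrences.

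Let $V$ be a linear space of Bochner integrable functions $D\to H$ that contains all constant functions.

**Definition 2.1 (Scalar dimension).** For $y\in H$ put $V_y=\{\langle y,v(\cdot)\rangle: v\in V\}$. The *scalar dimension* of $V$ is
$$N=\sup_{y\in H}\dim V_y .$$

We always assume $N<\infty$. If $H=\mathbb R$, then $N=\dim V$. For a scalar space $F\ni1$, write $F\otimes H$ for the span of the functions $f(\cdot)y$ with $f\in F$ and $y\in H$. If $V=F\otimes H+V_1$, then $N\le\dim F+\dim V_1$.

A *rule* is a map $Q(u)=\sum_m W_mu(x_m)$ with finitely many nodes and bounded operators $W_m$. It is *exact* if (1.1) holds, which forces $\sum_mW_m=I$. It is *positive* if every $W_m$ is self-adjoint and positive semidefinite. Its condition number is

$$
\kappa(Q)=\sup_{|u_m|\le1}\Big|\sum_mW_mu_m\Big|=\sup_{|y|=1}\sum_m|W_m^*y| .
$$

Every exact rule satisfies the Lebesgue inequality
$$|Q(u)-\mu(u)|\le(1+\kappa(Q))\inf_{v\in V}\sup_{x\in D}|u(x)-v(x)|.$$

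Positivity alone does not control $\kappa$: a rule whose weights are $M$ nonzero, mutually orthogonal projections has $\kappa=\sqrt M$. We use a stronger property, which is an operator version of the relative weight concentration of [1].

**Definition 2.2.** A rule is *$\sigma$-scalar* if its weights are self-adjoint and there are numbers $\alpha_m>0$ with
$$\sum_m\alpha_m=1,\qquad \|W_m-\alpha_mI\|_{\rm HS}\le\sigma\alpha_m .$$

**Lemma 2.3.** *An exact $\sigma$-scalar rule with $\sigma<1$ has positive definite weights, and $\kappa(Q)\le\sqrt{1+\sigma^2}$.*

*Proof.* Write $W_m=\alpha_m(I+E_m)$. Then $\|E_m\|\le\sigma$, which gives positivity, and $\sum_m\alpha_mE_m=0$. For $|y|=1$,
$$\Big(\sum_m|W_my|\Big)^2\le\sum_m\alpha_m|y+E_my|^2=1+\sum_m\alpha_m|E_my|^2\le1+\sigma^2.\qquad\square$$

### 2.2. Main result: A Hilbert-valued Tchakaloff theorem

**Theorem 2.4.** *There is a universal constant $C$ with the following property. Let $V$ be as above, with scalar dimension $N$, and let $M>CN$ be an integer. There is a random rule $Q$ with at most $M$ nodes such that:*

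1. *Almost surely, $Q$ is exact on $V$ and is $\sqrt{CN/M}$-scalar. In particular, its weights are positive definite, they sum to $I$, and $\kappa(Q)^2\le1+CN/M$.*
2. *For every integrable $u:D\to H$,*
$$
\mathbb E\,|Q(u)-\mu(u)|^2\le\frac CM\,\inf_{v\in V}\int_D|u-v|^2\,d\mu. \tag{2.1}
$$

No continuity, boundedness or higher integrability of the functions in $V$ is required.

**Corollary 2.5 (Vector-valued kernel quadrature).** *Let $\mathcal K$ be a separable Hilbert space of measurable functions $D\to H$ with continuous point evaluations. Suppose that its embedding into $L^2_\mu(D;H)$ is Hilbert–Schmidt, with singular values $s_1\ge s_2\ge\cdots$. For every $r\ge1$ there is a positive rule with at most $Cr$ nodes such that $\sum_mW_m=I$, $\kappa(Q)\le\sqrt2$, and*
$$\sup_{\|u\|_{\mathcal K}\le1}|Q(u)-\mu(u)|^2\le\frac1r\sum_{j>r}s_j^2 .$$

The one-dimensional space $\mathcal K$ spanned by (1.2) shows that no such bound holds for scalar weights. Theorem 2.4 and Corollary 2.5 are proved in Section 5.3.

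### 2.3. Main result: Positive rules on random nodes

Section 4.1 constructs from $(\mu,V)$ a strictly positive probability density $\bar\lambda$. It is a Gaussian average of approximate Lewis densities of scalar spaces.

**Theorem 2.6.** *Let $\rho\ge\bar\lambda/2$ be a probability density with respect to $\mu$, let $\sigma,\xi\in(0,1)$, and let*
$$M\ge C\sigma^{-4}N\log(2N/\xi).$$
*Draw $x_1,\dots,x_M$ independently from $\rho\,d\mu$, and put $\omega_m=1/(M\rho(x_m))$. With probability at least $1-\xi$, these nodes carry an exact $\sigma$-scalar rule with*
$$(1-\sigma)\omega_mI\preceq W_m\preceq(1+\sigma)\omega_mI,\qquad m=1,\dots,M.$$

For fixed $\sigma$ and $\xi$, the order $N\log N$ cannot be improved even when $H=\mathbb R$. Indeed, piecewise constant functions on $N$ cells require a node in every cell [16]. We do not claim that the power of $\sigma$ is optimal.

### 2.4. Main result: Lower bounds

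**Theorem 2.7.**

1. *There is a space with $N=2$ for which no exact rule has scalar weights, and no exact rule has $\kappa(Q)=1$.*
2. *For all $N\ge2$ and $M\ge1$ there is a space of scalar dimension $N$ for which every exact $\sigma$-scalar rule with at most $M$ nodes has $\sigma^2\ge(N-1)/(2M)$.*
3. *For every $k\ge1$ there is a space with $H=\mathbb R^2$ and $N=4k$ for which every positive exact rule has at least $5k$ nodes.*

Thus, for $N\ge2$ and $0<\sigma<1$, the worst-case number of nodes of an exact $\sigma$-scalar rule has order $N/\sigma^2$. Part 3 shows that the constant in Theorem 2.4 cannot be replaced by one, even if only positivity is required.

### 2.5. Discussion

*A single function.* Suppose that $V$ is spanned by the constants and one function $\varphi$, normalized by $\mu(\varphi)=0$. Since $\langle\varphi(x),\varphi(x')\rangle$ has mean zero, two values $v_1,v_2$ of $\varphi$ satisfy $\langle v_1,v_2\rangle\le0$. Put $W=v_2\otimes v_2/\langle v_2,v_2-v_1\rangle$, or $W=0$ if $v_2=0$. Then $0\preceq W\preceq I$ and $Wv_1+(I-W)v_2=0$. So two operator weights integrate (1.2) exactly. Part 3 of Theorem 2.7 shows that this agreement with the classical count does not persist.

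*Other functionals.* As in [1], one may consider $v\mapsto\int Lv\,d\nu$ and a weighted supremum norm $\sup\mathsf W|u|$ with $\mathsf W>0$. Suppose that $L$ is real, that $Lv$ is integrable for $v\in V$, and that $c=\int|L|/\mathsf W\,d\nu\in(0,\infty)$. Apply Theorem 2.4 on $\{L\ne0\}$ to the measure $|L|\,d\nu/(c\mathsf W)$ and to the space $\operatorname{sgn}(L)\mathsf W\,V$ with the constants adjoined. The weights $c\operatorname{sgn}(L(x_m))\mathsf W(x_m)W_m$ are then exact for this functional. Their weighted condition number is at most $c\sqrt{1+CN/M}$.

*Constructivity.* The rule is obtained by sampling, solving a convex feasibility problem, and pruning by least squares. This requires the moments of $V$, samples from $\bar\lambda\,d\mu$ and $\mu$, and Gaussian expectations. The integrand is evaluated only at the final nodes. Our constants are large, and we make no claim about running time.

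### 2.6. Comparison to earlier results

The quadrature results of [1, 15, 16, 18] concern scalar integrands. Theorem 2.6 and Corollary 2.5 extend Theorems 1.1 and 1.4 of [16] to Hilbert-valued functions. In the scalar case, [16] has much better constants and obtains $\sigma^{-2}$ in place of $\sigma^{-4}$.

Turnage et al. [21] analyze least squares in finite-dimensional subspaces of Bochner spaces. Integrating their approximant gives a rule with operator weights that is exact on the subspace, but these weights are generally not self-adjoint or positive. Bravo et al. [2] compute common nodes for several scalar spaces, with separate weights for each space.

The matricial Richter–Tchakaloff theorem of Mädler and Schmüdgen [13] and the matrix Carathéodory theorem of Hartz and Lupini [8] count scalar equations. Their bounds, applied to (1.1), grow with $\dim H$. For operator-valued *measures* in infinite dimension, Tchakaloff's theorem fails by an example of Kimsey; see [4]. This does not conflict with our results, in which the measure is scalar. We know of no earlier bound for positive rules satisfying (1.1) that is independent of $\dim H$.

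Several ingredients are borrowed.

- Lemma 3.1 is Flanders' argument for spaces of bounded rank [7].
- Lemma 4.1 is a truncated form of the Lewis sampling estimate [11, 19, 3, 16].
- The passage from norm inequalities to weights by duality follows [14, 16].
- The pruning uses leave-one-out least squares as in [5], martingale steps as in [6], and a freezing device similar to that of [12].

What is new is the Gaussian reduction, and the node-by-node treatment of exceptional directions in Proposition 4.2 and Lemma 5.1.

## 3. Gaussian lifting

### 3.1. The structure of $V$

**Lemma 3.1.** *There are a space $F=\operatorname{span}\{f_1,\dots,f_N\}\ni1$ of integrable scalar functions and $\varphi_1,\dots,\varphi_N\in V$ such that*
$$V\subset F\otimes H+\operatorname{span}\{\varphi_1,\dots,\varphi_N\}.$$

The proof is in Appendix A.1. We fix these functions and put $n=2N$.

### 3.2. Test functions

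Let $(e_i)$ be an orthonormal basis of $H$, and let $g=(g_i)$ be independent standard Gaussians with joint law $\gamma$. Put $g(y)=\sum_ig_i\langle y,e_i\rangle$, with the value zero where the series diverges. This is jointly measurable in $(g,y)$, and $\mathbb E_g[g(y)g(y')]=\langle y,y'\rangle$. Here $\mathbb E_g$ and $\|\cdot\|_p$ refer to $\gamma$. The symbol $\mathbb E$ is reserved for the randomness of the construction.

Let $\mathcal E\subset L^2(\gamma)$ be the closed span of $1$ and the products $g(y)g(y')$, and let $\Pi$ be the orthogonal projection onto $\mathcal E$. Hypercontractivity for Gaussian polynomials of degree two [9, Chapter 5] gives the first of the inequalities

$$
\|p\|_4\le3\|p\|_2,\qquad\|p\|_2\le9\|p\|_1,\qquad p\in\mathcal E. \tag{3.1}
$$

The second follows from the first and $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$.

For each $g$, let $F_g$ be the span of the $n$ components of
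$$\mathbf f_g(x)=\big(f_1(x),\dots,f_N(x),\,g(\varphi_1(x)),\dots,g(\varphi_N(x))\big).$$
By Tonelli's theorem, $F_g\subset L^1_\mu$ for almost every $g$. Let $\mathcal S$ be the space of *test functions*

$$
s(x,g)=\sum_{i=1}^Nf_i(x)z_i(g)+\sum_{j=1}^Ng(y_j)\,g(\varphi_j(x)),\qquad z_i\in\mathcal E,\ y_j\in H .
$$

Two properties of these functions will be used repeatedly:

$$
s(\cdot,g)\in F_g\ \text{ for each }g,\qquad s(x):=s(x,\cdot)\in\mathcal E\ \text{ for each }x. \tag{3.2}
$$

Note also that $x\mapsto\|s(x)\|_2$ is $\mu$-integrable.

### 3.3. Lifted rules

For $a\in\mathcal E$, define a self-adjoint operator $T(a)$ by
$$\langle y,T(a)y'\rangle=\mathbb E_g[a\,g(y)g(y')].$$
Then $T(1)=I$, and

$$
\|T(a)\|\le\sqrt3\,\|a\|_2,\qquad\|T(a)-(\mathbb E_ga)I\|_{\rm HS}\le\sqrt2\,\|a-\mathbb E_ga\|_2. \tag{3.3}
$$

The first bound follows from the Cauchy–Schwarz inequality. The second is Bessel's inequality for the orthonormal system consisting of $g_ig_j$ for $i<j$ and $(g_i^2-1)/\sqrt2$.

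A *lifted rule* is a finite family $(x_m,\omega_m,a_m)$ with $x_m\in D$, $\omega_m\ge0$ and $a_m\in\mathcal E$. Its *deviation* is $\max_m\|a_m-1\|_2$. It is *exact* if

$$
\sum_m\omega_m\,\mathbb E_g[a_ms(x_m)]=\mu(\mathbb E_gs),\qquad s\in\mathcal S. \tag{3.4}
$$

The associated rule has weights $W_m=\omega_mT(a_m)$, with nodes of weight zero omitted.

**Lemma 3.2.** *Suppose that an exact lifted rule has deviation at most $\theta\le1/2$. Then $\sum_m\omega_m\le2$, and the associated rule is exact on $V$ and $3\theta$-scalar. Moreover, $\|W_m-\omega_mI\|\le\sqrt3\,\theta\omega_m$.*

*Proof.* The test functions $f_i(x)g(y)g(y')$ and $g(y)g(\varphi_j(x))$ give exactness on $f_iy'$ and on $\varphi_j$. By Lemma 3.1, the rule is exact on $V$.

Put $\alpha_m=\omega_m\mathbb E_ga_m\ge\omega_m/2$. The test function $s=1$ gives $\sum_m\alpha_m=1$, so $\sum_m\omega_m\le2$. By (3.3),
$$\|W_m-\alpha_mI\|_{\rm HS}\le\sqrt2\,\theta\omega_m\le3\theta\alpha_m.$$
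The last assertion is the first bound in (3.3) applied to $a_m-1$. $\square$

## 4. Concentration results

### 4.1. The sampling density

Lewis's theorem [11] (see also [16, Proposition 2.1]) states that every $r$-dimensional subspace of $L^1_\mu$ has a basis $h_1,\dots,h_r$ such that $\lambda=(\sum_ih_i^2)^{1/2}$ is a probability density and $\int h_ih_j/\lambda\,d\mu=\delta_{ij}/r$. Every $f$ in the subspace then satisfies $f^2\le r\lambda^2\int f^2/\lambda\,d\mu$ almost everywhere.

Apply this to $F_g$. Up to a null set, the resulting density is proportional to $|B\mathbf f_g|$ for an invertible $n\times n$ matrix $B$. A small perturbation of $B$ changes the density by a factor uniformly close to one. Hence, for some invertible *rational* $B$, the density $\lambda_g=|B\mathbf f_g|/\mu(|B\mathbf f_g|)$ satisfies

$$
f(x)^2\le2n\,\lambda_g(x)^2\int_D\frac{f^2}{\lambda_g}\,d\mu\qquad\text{for a.e. }x\text{ and all }f\in F_g. \tag{4.1}
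$$

Take the first such $B$ in a fixed enumeration. Condition (4.1) need only be tested on rational coefficient vectors, so $\lambda_g(x)$ is jointly measurable. It is strictly positive because $1\in F$. Define

$$
\bar\lambda(x)=\mathbb E_g\,\lambda_g(x).
$$

### 4.2. A fixed direction

Let $\rho\ge\bar\lambda/2$, $x_m$ and $\omega_m$ be as in Theorem 2.6, and write $\mu_M(h)=\sum_m\omega_mh(x_m)$. The density $\rho$ need not dominate a fixed multiple of $\lambda_g$. We therefore truncate at a level $\Lambda\ge1$, and put
$$D_g=\{x:\lambda_g(x)\le\Lambda\rho(x)\},$$
$$\Delta_g=\max_{\psi}\ \sup_{f\in F_g,\ \mu(|f|)\le1}\big|(\mu_M-\mu)\big(\mathbf 1_{D_g}\psi(f)\big)\big|,$$
where $\psi$ is either $t\mapsto t$ or $t\mapsto|t|$.

**Lemma 4.1.** *For almost every $g$ and every $q\ge\max\{2,\log 2n\}$,*
$$(\mathbb E\,\Delta_g^q)^{1/q}\le C\Big(\sqrt{qn\Lambda/M}+qn\Lambda/M\Big).$$

The proof is in Appendix A.2.

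### 4.3. Finite-sample weight approximation

**Proposition 4.2.** *Let $\theta,\xi\in(0,1)$ and $M\ge C\theta^{-4}N\log(2N/\xi)$. With probability at least $1-\xi$, there are $a_m\in\mathcal E$ such that $(x_m,\omega_m,a_m)_{m\le M}$ is an exact lifted rule of deviation at most $\theta$.*

*Proof.* Put $\eta=\theta/40$, $\Lambda=2/\eta^2$, $q=2+\log(n/\xi)$ and $\Delta=(\mathbb E_g\Delta_g^2)^{1/2}$. By Jensen's inequality, Fubini's theorem and Lemma 4.1,
$$\mathbb E\,\Delta^q\le\mathbb E_g\mathbb E\,\Delta_g^q\le(\eta/e)^q$$
when $C$ is large enough. Thus $\Delta\le\eta$ with probability at least $1-e^{-q}\ge1-\xi$. Fix such a sample.

Let $s\in\mathcal S$, and write
$$\beta(x)=\|s(x)\|_2,\qquad A=\mu(\beta),\qquad A_M=\mu_M(\beta).$$
We split $s$ according to whether $x\in D_g$.

For each fixed $x$, Markov's inequality gives $\gamma\{g:x\notin D_g\}\le2/\Lambda=\eta^2$. By the Cauchy–Schwarz inequality,
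$$\mathbb E_g\big[\mathbf 1_{\{x\notin D_g\}}|s(x,g)|\big]\le\eta\,\beta(x).$$

For the other part we use $s(\cdot,g)\in F_g$, followed by the Cauchy–Schwarz and Minkowski inequalities:
$$\mathbb E_g\big|(\mu_M-\mu)\big(\mathbf 1_{D_g}\psi(s(\cdot,g))\big)\big|\le\mathbb E_g\big[\Delta_g\,\mu(|s(\cdot,g)|)\big]\le\Delta A.$$

Adding the two parts gives, for both choices of $\psi$,

$$
\big|(\mu_M-\mu)\big(\mathbb E_g\psi(s)\big)\big|\le\eta\,(2A+A_M). \tag{4.2}
$$

By (3.1) and (3.2), $\beta/9\le\mathbb E_g|s|\le\beta$. Taking $\psi(t)=|t|$ in (4.2) therefore gives $A/9\le A_M+\eta(2A+A_M)$, and hence $A\le19A_M$. Taking $\psi(t)=t$ now yields
$$\big|(\mu-\mu_M)(\mathbb E_gs)\big|\le39\eta A_M\le\theta\sum_m\omega_m\|s(x_m)\|_2,\qquad s\in\mathcal S.$$

The functional $s\mapsto(\mu-\mu_M)(\mathbb E_gs)$ thus depends only on $(s(x_m))_m\in\mathcal E^M$. By the Hahn–Banach theorem, it extends to $\mathcal E^M$ with the same bound. So it equals $\sum_m\omega_m\mathbb E_g[b_ms(x_m)]$ for some $b_m\in\mathcal E$ with $\|b_m\|_2\le\theta$. Take $a_m=1+b_m$. $\square$

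*Proof of Theorem 2.6.* Apply Proposition 4.2 with $\theta=\sigma/3$, and then Lemma 3.2. $\square$

**Remark 4.3.** Among the solutions with $\|b_m\|_2\le\theta$, choose the one minimizing $\sum_m\|b_m\|_2^2$. It is the limit of the minimizers obtained by imposing finitely many members of a countable dense family of the constraints (3.4). Solvability and the chosen solution are therefore measurable in the sample. The arbitrary choices in Section 5 are finite-dimensional and are made by fixed measurable rules.

## 5. Pruning exact quadrature rules

A Carathéodory–Steinitz step moves the weights along an exact linear dependence until one of them vanishes. Here the vectors attached to the nodes may be linearly independent. We instead construct dependences with operator coefficients, and control how far they move the weights from scalars.

### 5.1. Eliminating one node

**Lemma 5.1.** *Let $(x_k,\omega_k,a_k)_{k\in A}$ be a lifted rule, not necessarily exact, with $\|a_k\|_2\le2$ and $|A|\ge1296\,n$. There is a set $A'\subset A$ with $|A'|\ge|A|/2$, and there are $c_k^m\in\mathcal E$ for $m\in A'$ and $k\in A\setminus\{m\}$, with the following properties.*

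(a) *For all $m\in A'$ and $s\in\mathcal S$,*
$$\omega_m\mathbb E_g[a_ms(x_m)]=\sum_{k\ne m}\omega_k\mathbb E_g[c_k^ms(x_k)].$$

(b) *For all $m\in A'$, we have $\sum_{k\ne m}\|c_k^m\|_2^2\le Cn/|A|$.*

(c) *For every $u:D\to H$, the vectors*
$$R_m(u)=\omega_mT(a_m)u(x_m)-\sum_{k\ne m}\omega_kT(c_k^m)u(x_k)$$
*satisfy $\sum_{m\in A'}|R_m(u)|^2\le C\sum_{k\in A}\omega_k^2|u(x_k)|^2$.*

*Proof.* Let $P=P(g)$ be the orthogonal projection of $\mathbb R^A$ onto $\{(\omega_kf(x_k))_k:f\in F_g\}$. Its trace is at most $n$. Hence
$$A'=\{m:\mathbb E_gP_{mm}\le2n/|A|\}$$
contains at least half of $A$. Fix $m\in A'$, and put
$$\ell=648\,n/|A|\le1/2,\qquad G=\{g:P_{mm}(g)\le\ell\}.$$
By Markov's inequality, $\gamma(G^c)\le1/324$.

We first represent $a_m$ by a function supported on $G$. For $p\in\mathcal E$, (3.1) gives
$$\mathbb E_g[\mathbf 1_{G^c}p^2]\le\gamma(G^c)^{1/2}\|p\|_4^2\le\tfrac12\|p\|_2^2 .$$
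So the self-adjoint operator $p\mapsto\Pi(\mathbf 1_Gp)$ on $\mathcal E$ is bounded below by $1/2$. Consequently, there is $p\in\mathcal E$ with
$$\Pi(\mathbf 1_Gp)=a_m,\qquad\|p\|_2\le4 .$$

Put $h=p/(1-P_{mm})$ on $G$ and $h=0$ elsewhere, and define $c_k^m=\Pi(hP_{mk})$. Since $a_m=\Pi(h(1-P_{mm}))$, any $z_k\in\mathcal E$ satisfy

$$
\omega_m\mathbb E_g[a_mz_m]-\sum_{k\ne m}\omega_k\mathbb E_g[c_k^mz_k]=\mathbb E_g\Big[h\,\big((I-P)(\omega_kz_k)_k\big)_m\Big]. \tag{5.1}
$$

For (a), take $z_k=s(x_k)$. By (3.2), the vector $(\omega_kz_k)_k$ lies in the range of $P$, so the right side of (5.1) vanishes.

For (b), use $\sum_{k\ne m}P_{mk}^2=P_{mm}(1-P_{mm})$ to obtain
$$\sum_{k\ne m}\|c_k^m\|_2^2\le\mathbb E_g\Big[\mathbf 1_G\,p^2\frac{P_{mm}}{1-P_{mm}}\Big]\le32\ell .$$

For (c), let $r=(I-P)\big(\omega_kg(u(x_k))\big)_k$, which does not depend on $m$. Take $z_k=g(y)g(u(x_k))$ with $|y|=1$. Since $\|h\|_4\le2\|p\|_4\le24$, (5.1) gives
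$$|\langle y,R_m(u)\rangle|=|\mathbb E_g[h\,g(y)\,r_m]|\le\|h\|_4\|g(y)\|_4\|r_m\|_2\le32\|r_m\|_2 .$$
Thus $|R_m(u)|\le32\|r_m\|_2$. Finally, $I-P$ is a contraction, so $\sum_m\|r_m\|_2^2\le\sum_k\omega_k^2|u(x_k)|^2$. $\square$

### 5.2. Pruning with controlled deviation

**Proposition 5.2.** *There is a universal constant $C_0\ge16$ with the following property. Let $M\ge C_0n$, and let $(x_k,\omega_k,a_k)$ be an exact lifted rule with at least $M$ nodes, deviation at most $1/4$, and associated rule $Q_0$. There is a random exact lifted rule $(x_k,\omega_k',a_k')$ on $M$ of these nodes such that*
$$\|a_k'-a_k\|_2\le\tfrac14\sqrt{C_0n/M}.$$
*Its associated rule $Q$ satisfies, for every $u:D\to H$,*
$$\mathbb E\,|Q(u)-Q_0(u)|^2\le\frac CM\sum_k\omega_k|u(x_k)|^2 .$$

*Proof.* We delete one node per step and group the steps into phases. A phase that starts with $K>M$ nodes has $\min\{\lfloor K/4\rfloor,K-M\}$ steps. The schedule is therefore deterministic. We show inductively that the lifted rule stays exact and has deviation at most $1/2$. By Lemma 3.2, this implies $\sum_k\omega_k\le2$ at all times.

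*The invariant.* Within a phase, let $b_k$ be the change in $a_k$ since the phase began. Put $\beta=C_1n/K$, where $C_1$ is a universal constant fixed below. We maintain the following bounds on the remaining nodes after $j$ steps:

$$
\sum_k\|b_k\|_2^2\le j\beta,\qquad\max_k\|b_k\|_2\le2\sqrt\beta. \tag{5.2}
$$

Call a remaining node *available* if $\|b_k\|_2^2\le\beta$ and $\omega_k\le8/K$. At most $K/4$ nodes have been deleted in the phase. By (5.2), at most $K/4$ violate the first condition, and at most $K/4$ violate the second because $\sum_k\omega_k\le2$. So at least $K/4$ nodes are available.

*One step.* Divide the available nodes into disjoint sets $A_1,A_2,A_3$, each of size at least $K/13$. For $C_0$ large this is possible, and Lemma 5.1 applies to each set. Draw $m_i$ uniformly from $A_i'$, and put
$$t_i=\sum_{k\in A_i\setminus\{m_i\}}\mathbb E_g[b_kc_k^{m_i}],\qquad i=1,2,3.$$

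Choose a line through the origin of $\mathbb R^3$ on which $\sum_i\delta_i=0$ and $\sum_i\delta_it_i=0$. It meets $\{\min_i\delta_i\ge-1\}$ in a segment whose relative interior contains the origin. Let $\delta$ be one of the two endpoints, with probabilities chosen so that its mean is zero. Then some $\delta_i$ equals $-1$. Also $|\delta|^2\le6$, because $\delta$ lies in the triangle whose vertices are the permutations of $(2,-1,-1)$.

For $i=1,2,3$, update
$$\omega_{m_i}\leftarrow(1+\delta_i)\,\omega_{m_i},\qquad a_k\leftarrow a_k-\delta_ic_k^{m_i}\quad(k\in A_i\setminus\{m_i\}).$$
Delete one node $m_i$ with $\delta_i=-1$. If a second weight has vanished, keep that node with weight zero.

The update preserves exactness by Lemma 5.1(a). Since $\sum_i\delta_it_i=0$, the cross term in $\sum_k\|b_k\|_2^2$ cancels, and this sum increases by at most
$$\sum_i\delta_i^2\sum_k\|c_k^{m_i}\|_2^2\le\beta .$$
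The last inequality follows from Lemma 5.1(b) and fixes $C_1$. In particular, each $a_k$ moves by at most $\sqrt\beta$, and it moves only if the node is available. Both parts of (5.2) are preserved.

*Total deviation.* Let $K_1>K_2>\cdots$ be the numbers of nodes at the start of the phases. They all exceed $M$ and satisfy $K_{l+1}\le\frac45K_l$. Hence
$$\sum_lK_l^{-1/2}\le10M^{-1/2},\qquad\sum_lK_l^{-1}\le5/M .$$
By (5.2), each $a_k$ moves in total by at most $20\sqrt{C_1n/M}$. If $C_0\ge6400\,C_1$, this is at most $\frac14\sqrt{C_0n/M}\le\frac14$. The deviation therefore never exceeds $1/2$, which closes the induction.

*Mean square error.* A step changes the value of the rule on $u$ by $\sum_i\delta_iR_{m_i}(u)$. Given the past and the $m_i$, this has mean zero. By $|\delta|^2\le6$, Lemma 5.1(c) and $\omega_k\le8/K$, its second moment given the past is at most
$$6\sum_{i=1}^3\frac1{|A_i'|}\sum_{m\in A_i'}|R_m(u)|^2\le\frac C{K^2}\sum_k\omega_k|u(x_k)|^2 .$$
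The quantity $\sum_k\omega_k|u(x_k)|^2$ is itself a martingale, so its expectation equals its initial value. Martingale increments are orthogonal, and a phase has at most $K/4$ steps. Summing over the steps and using $\sum_lK_l^{-1}\le5/M$ gives the stated bound. $\square$

### 5.3. Proofs of the main results

*Proof of Theorem 2.4.* We may assume $M\ge C_0n$. Put $\rho=(1+\bar\lambda)/2$. Apply Proposition 4.2 with $\theta=M^{-1/2}\le1/4$, with $\xi=1/2$, and with a sufficiently large sample size $K\ge M$ of order $M^2N\log(4N)$. Repeat the trial until it succeeds, and let $Q_0$ be the associated rule. Then prune by Proposition 5.2 to obtain $Q$.

The final deviation is at most
$$M^{-1/2}+\tfrac14\sqrt{C_0n/M}\le\tfrac12\sqrt{C_0n/M}\le\tfrac12 .$$
Part 1 follows from Lemmas 3.2 and 2.3.

For part 2, exactness allows us to replace $u$ by $u-v$. It therefore suffices to bound the mean square error by $C\mu(|u|^2)/M$. For an unconditioned sample, $\rho\ge1/2$ gives
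$$\mathbb E\,|\mu_K(u)-\mu(u)|^2\le\frac2K\,\mu(|u|^2),\qquad\mathbb E\,\mu_K(|u|^2)=\mu(|u|^2).$$
Conditioning on success increases these expectations by a factor of at most two. On success, Lemma 3.2 and the Cauchy–Schwarz inequality give
$$|Q_0(u)-\mu_K(u)|^2\le\frac3M\,\mu_K(|u|)^2\le\frac6M\,\mu_K(|u|^2).$$
Given the sample, Proposition 5.2 bounds the mean of $|Q(u)-Q_0(u)|^2$ by $C\mu_K(|u|^2)/M$. The three estimates prove (2.1). $\square$

*Proof of Corollary 2.5.* Choose an orthonormal basis $(u_j)$ of $\mathcal K$ consisting of singular vectors of the embedding, including a basis of its kernel. Let $V$ be spanned by the constants and the $r$ leading singular vectors, or by the constants and all $u_j$ if there are fewer than $r$. Then $N\le r+1$. Apply Theorem 2.4 with $M=\lfloor C(r+1)\rfloor+1$, and sum (2.1) over the basis:
$$\mathbb E\sum_j|Q(u_j)-\mu(u_j)|^2\le\frac1r\sum_{j>r}s_j^2 .$$
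Some realization satisfies this bound together with part 1 of the theorem. The sum on the left is the squared Hilbert–Schmidt norm of $Q-\mu:\mathcal K\to H$, which dominates the squared operator norm. $\square$

## 6. Examples and lower bounds

We prove the three parts of Theorem 2.7.

### 6.1. Scalar weights

Let $V$ be spanned by the constants and the function (1.2), so that $N=2$. We saw in Section 1 that no exact rule has scalar weights.

Suppose that an exact rule has $\kappa(Q)=1$. For every unit vector $y$ we have $\sum_mW_m^*y=y$ and $\sum_m|W_m^*y|\le1$. Equality in the triangle inequality makes each $W_m^*y$ a multiple of $y$. Since $y$ is arbitrary, each $W_m$ is scalar, a contradiction. $\square$

### 6.2. The weight tolerance

Put $r=N-1$ and $H=\mathbb R^{2M}$. Give $D=\{1,\dots,r\}\times\{1,\dots,2M\}$ the uniform measure. Let $V$ be spanned by the constants and the functions
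$$\varphi_j(i,l)=\mathbf 1_{\{i=j\}}e_l,\qquad j=1,\dots,r.$$
Its scalar dimension is $N$.

Consider an exact $\sigma$-scalar rule with at most $M$ nodes. For some $j$, the number $k$ of nodes with first coordinate $j$ is at most $M/r$. We have $k\ge1$ because $\mu(\varphi_j)\ne0$. Summing over these nodes, put
$$\alpha=\sum\alpha_m>0,\qquad z=\sum\alpha_m\varphi_j(x_m).$$

Exactness gives $|z-\mu(\varphi_j)|\le\sigma\alpha$, and $\mu(\varphi_j)$ is a multiple of $(1,\dots,1)$. The vector $z$ has at most $k$ nonzero entries, and they sum to $\alpha$. Its squared distance from the line through $(1,\dots,1)$ is therefore
$$|z|^2-\frac{\alpha^2}{2M}\ge\alpha^2\Big(\frac1k-\frac1{2M}\Big)\ge\alpha^2\frac r{2M}.$$
Hence $\sigma^2\ge r/(2M)$. $\square$

### 6.3. Failure of the classical count

Identify $H=\mathbb R^2$ with $\mathbb C$. Let $D$ be the set of fifth roots of unity with the uniform measure, and let
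$$V=\operatorname{span}_{\mathbb R}\{1,\ i,\ z,\ z^2,\ iz^2\}.$$
For $y\ne0$, the space $V_y$ is spanned by $1$, $\operatorname{Re}(\bar yz)$, $\operatorname{Re}z^2$ and $\operatorname{Im}z^2$. So $N=4$.

A positive semidefinite operator on $H$ has the form $\zeta\mapsto a\zeta+b\bar\zeta$ with $a\in\mathbb R$, $b\in\mathbb C$ and $|b|\le a$. Merge repeated nodes, and let $(a_z,b_z)$ describe the weight at $z$. Exactness implies

$$
\sum a_z=1,\qquad\sum b_z=\sum a_zz^2=\sum b_z\bar z^2=0,\qquad\Big|\sum a_zz\Big|=\Big|\sum b_z\bar z\Big|. \tag{6.1}
$$

Suppose that a node is unused. Conditions (6.1) are invariant under rotation of the labels, so we may assume that this node is $z=1$. The other four roots satisfy
$$1+2\operatorname{Re}z+2\operatorname{Re}z^2=0,\qquad\operatorname{Re}z\ge-c,\quad\text{where }c=\cos(\pi/5).$$
The first identity and (6.1) give $\sum a_z\operatorname{Re}z=-1/2$. Thus $|\sum a_zz|\ge1/2$.

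On the other hand, $\bar z\operatorname{Re}z=(1+\bar z^2)/2$, so $\sum b_z\bar z\operatorname{Re}z=0$. Therefore
$$c\,\Big|\sum b_z\bar z\Big|=\Big|\sum b_z\bar z\,(\operatorname{Re}z+c)\Big|\le\sum a_z(\operatorname{Re}z+c)=c-\tfrac12 .$$
Since $c<1$, this gives $|\sum b_z\bar z|<1/2$, contradicting (6.1). All five nodes are needed.

For general $k$, take $k$ disjoint copies of $D$ with equal mass, and the space of functions whose restriction to each copy lies in $V$. Its scalar dimension is $4k$. A positive exact rule, multiplied by $k$, is positive and exact on each copy. It therefore uses all $5k$ points. $\square$

## 7. Conclusion

With positive operator weights, exact quadrature of Hilbert-valued functions requires a number of nodes governed by the scalar dimension of the function space, independently of the output space. The weights can be taken nearly scalar, with the optimal order of tolerance, and the resulting rules are well conditioned and accurate outside the space of exactness.

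Two quantitative questions remain. Along the dimensions $N=4k$, the worst-case number of nodes of a positive exact rule lies between $5N/4$ and $CN$, and we do not know the best constant. We also do not know whether $\sigma^{-4}$ in Theorem 2.6 can be replaced by the scalar rate $\sigma^{-2}$.

## Appendix A. Technical lemmas

### A.1. Proof of Lemma 3.1

Choose $y_0$ with $\dim V_{y_0}=N$, and put $F=V_{y_0}$. Since $V$ contains the constants, $N\ge1$, $y_0\ne0$ and $1\in F$. Choose $\varphi_j\in V$ so that the functions $f_j=\langle y_0,\varphi_j\rangle$ form a basis of $F$. Every element of $V$ is a combination of the $\varphi_j$ plus some $v\in V$ with $\langle y_0,v\rangle\equiv0$. It remains to show that such a $v$ lies in $F\otimes H$.

Suppose that $\langle y,v\rangle\notin F$ for some $y$. Linear independence of finitely many functions is witnessed by a nonzero determinant of point values. Hence, for small $t\ne0$, the $N+1$ functions
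$$\langle y_0+ty,\varphi_j\rangle\quad(j\le N),\qquad\langle y,v\rangle=t^{-1}\langle y_0+ty,v\rangle$$
are linearly independent. They all lie in $V_{y_0+ty}$, contradicting the definition of $N$. So $\langle y,v\rangle\in F$ for every $y$.

Choose unisolvent points $t_1,\dots,t_N$ for $F$, with Lagrange basis $l_1,\dots,l_N$. Interpolating each $\langle y,v\rangle$ gives $v=\sum_il_i(\cdot)\,v(t_i)\in F\otimes H$. $\square$

### A.2. Proof of Lemma 4.1

Fix $g$ and write $\lambda=\lambda_g$. Let $\epsilon_m$ be independent random signs. By symmetrization and the contraction principle [10, Lemma 6.3 and Theorem 4.12], it suffices to bound the $L^q$ norm of
$$Z=\sup_{f\in F_g,\ \mu(|f|)\le1}\Big|\sum_m\epsilon_m\omega_m\mathbf 1_{D_g}(x_m)f(x_m)\Big| .$$

Let $k(x,t)$ be the reproducing kernel of the finite-dimensional space $\{f/\lambda:f\in F_g\}$ in $L^2(\lambda\,d\mu)$. By (4.1), outside a fixed null set we have
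$$|k(x,t)|\le2n,\qquad\int k(x,t)^2\lambda(x)\,d\mu(x)\le2n,\qquad f(x)=\lambda(x)\int k(x,t)f(t)\,d\mu(t).$$
In particular, $|f|\le2n\lambda$ almost everywhere when $\mu(|f|)\le1$.

The sum defining $Z$ equals $\int\zeta f\,d\mu$, where
$$\zeta(t)=\sum_m\epsilon_m\,\mathbf 1_{D_g}(x_m)\frac{\lambda(x_m)}{M\rho(x_m)}\,k(x_m,t).$$
Hölder's inequality with respect to $|f|\,d\mu$ gives
$$Z^q\le2n\int|\zeta|^q\lambda\,d\mu .$$

For almost every $t$, the summands of $\zeta(t)$ are independent, centered and bounded by $2n\Lambda/M$. Their total variance is
$$\frac1M\int_{D_g}\frac{\lambda(x)^2}{\rho(x)}\,k(x,t)^2\,d\mu(x)\le\frac{2n\Lambda}M .$$
The moment form of Bernstein's inequality therefore yields
$$(\mathbb E|\zeta(t)|^q)^{1/q}\le C\Big(\sqrt{qn\Lambda/M}+qn\Lambda/M\Big).$$
Integrating the $q$-th power against $\lambda\,d\mu$ and using $(2n)^{1/q}\le e$ completes the proof. $\square$
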